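# How much can further energy storage technologies save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of storage technologies may be much cheaper than any one of them. We determine how large such savings can be, over all generation and demand data, for a single-node system with linear costs, constant power ratings, no leakage, and scheduling with foresight. When generation is fixed, the greatest saving from enlarging a set of technologies is given exactly by small linear programmes in their costs and efficiencies. If unit costs differ by at most a factor $\kappa$, the worst-case cost of the best $k$ technologies, relative to the best mixture, is of order $\kappa^{1/\lfloor k^{1/3}\rfloor}$ for each $k$. When generation is dimensioned together with storage, we prove a square law: multiplying the efficiency of one technology by $\omega>1$ divides total cost by at most $\omega^2$, and this is best possible. Finally, for bounded cost ratios and efficiencies bounded below, we find how many technologies must be retained in order to come within $1+\varepsilon$ of the optimum for all data. The worst-case number is of order $\varepsilon^{-2}$ with fixed generation and, up to a logarithm, $\varepsilon^{-3/2}$ with adjustable generation.

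**Notation**

| | |
|---|---|
| $J$, $K$ | catalogue of technologies, and a nonempty subset of it |
| $E,P,Q$ | capacity, output power and input power of a store |
| $\eta_j$, $\ell_j$ | round-trip efficiency of technology $j$, and $1/\eta_j$ |
| $x$, $c_j$ | shape of a store, and cost vector of technology $j$ |
| $s_j(t)$, $r_j(t)$ | level of store $j$, and its increment |
| $re(t)$, $n(t)$ | residual energy, and net energy drawn by the stores |
| $C_K$ | least storage cost using $K$, with fixed generation |
| $D_K$ | least total cost using $K$, with adjustable generation |

## 1 Introduction

Zachary [1] studies the scheduling and dimensioning of heterogeneous stores for a net-zero GB system. There, adding compressed air storage (ACAES) to hydrogen storage reduces the cost from \$214.7 bn to \$176.2 bn, largely because ACAES is more efficient. Adding batteries as a third technology saves only a further \$0.34 bn. That paper argues informally that comparable savings should arise in other countries.

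These findings raise three questions. How large can the saving from an additional technology be? How much can efficiency alone be worth? How many technologies must be available before further ones are of little use to any system? We answer these questions in the worst case over generation and demand data.

Existing work mostly concerns optimality conditions or particular data. Junge, Mallapragada and Schmalensee [2] derive conditions for efficient investment in several technologies, and show by simulation that no simple merit order governs their operation. Crampes and Trochet [3] compare technologies by their charge and discharge durations, and the test cycles used below are in that spirit. Sepulveda et al. [4] map numerically the dependence of system cost on storage costs and efficiencies. Hanser [5] examines when a given fleet behaves as a single store. We know of no published sharp bounds for the above questions which hold for all data.

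The principal difficulty is *cross-charging*, the transfer of energy between stores, which is shown in [6] to be sometimes necessary. Energy may enter the same store repeatedly and suffer a loss on each occasion. An elementary argument therefore bounds the effect of a change of efficiency only with an exponent equal to the number of time steps, which is 324,360 in [1]. We show that the correct exponent is 2, whatever the number of stores and their input and output ratings.

Several of our tools are standard. The proportional operation of stores is used in [1, 6], and Lagrangian conditions for a store are developed in [7]. The grid argument for the upper bound in Proposition 2 is that of Papadimitriou and Yannakakis [8]. The approximation of convex hulls follows Dudley [9] and Bronshteyn and Ivanov [10]. The proof of the square law uses the greatest convex minorant of isotonic regression [11].

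Section 2 gives the model and Section 3 the results. Section 4 applies them to the costs used in [1], and Section 5 discusses their limitations. Proofs are given in the Appendix.

## 2 Model

We use the storage model of [1], over times $t=1,\dots,T$ with step length $h$. A *catalogue* $J$ is a finite set of technologies. Technology $j$ has efficiency $\eta_j\in(0,1]$, and a store of that technology with capacity $E$, output power $P$ and input power $Q$ costs $\alpha_jE+\beta_jP+\gamma_jQ$, where the unit costs are positive. As in [1], stored energy is measured by the amount which may be output.

Write $\ell_j=1/\eta_j$ and $q=\eta_jQ$. We call $x=(E,P,q)$ the *shape* of the store, so that its cost is
$$c_j\cdot x,\qquad c_j=(\alpha_j,\beta_j,\gamma_j\ell_j).$$
A catalogue has *spread* at most $\kappa$ if each of the three entries of $c_j$ varies over $j$ by at most a factor $\kappa$. Inequalities between vectors are componentwise.

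Stores are initially full. The level $s_j(t)$ of store $j$ and its increment $r_j(t)=s_j(t)-s_j(t-1)$ satisfy
$$0\le s_j(t)\le E_j,\qquad -hP_j\le r_j(t)\le hq_j .$$
The net energy drawn by the stores is
$$n(t)=\sum_j n_j(t),\qquad n_j(t)=\ell_jr_j(t)^+-r_j(t)^- ,$$
where $a^\pm=\max(\pm a,0)$. Given the residual energy $re(t)$, which is generation less demand, a schedule is *feasible* if $n(t)\le re(t)^+$ for all $t$. Its unserved energy is $\sum_t(n(t)-re(t))^+$. We allow excess output to be spilled at any time; as noted in [1], this brings no advantage at times of shortfall.

We consider two dimensioning problems. In both, schedules may use foresight, and unserved energy must not exceed a given standard $U\ge0$.

- *Fixed generation.* A *scenario* consists of $T$, $h$, $U$ and the process $re$. We write $C_K$ for the infimum of the cost of storage built from the technologies in $K$.
- *Adjustable generation.* The scenario instead specifies a generation profile $g(t)\ge0$, a demand $d(t)\ge0$ and a unit cost $\mu>0$. A level of generation $G\ge0$ is chosen at cost $\mu G$, and $re(t)=Gg(t)-d(t)$. We write $D_K$ for the infimum of the total cost of generation and storage.

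Cost ratios are taken over scenarios for which the denominator is positive.

We make three observations. First, reducing $n(t)$ preserves feasibility and does not increase unserved energy. Second, stores of one technology may be merged by adding their shapes and increments. This preserves cost and does not increase $n(t)$, so one store per technology suffices. Third, any schedule may be followed from a higher initial level by setting
$$\hat s(t)=\min\bigl(E,\ \hat s(t-1)+r(t)\bigr). \tag{1}$$
The new increment lies between $\min(0,r(t))$ and $r(t)$, so the draw does not increase.

## 3 Nature of the possible savings

### 3.1 Fixed generation

For $j\in J$, let $\rho_j(K)$ be the least $\rho$ for which some probability vector $w$ on $K$ satisfies
$$\sum_{k\in K}w_k\ell_k\le\ell_j,\qquad \sum_{k\in K}w_kc_k\le\rho\,c_j . \tag{2}$$
If there is none, set $\rho_j(K)=\infty$. This linear programme involves no generation or demand data.

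**Proposition 1.** *With fixed generation, the supremum of $C_K/C_J$ over all scenarios is $\max_{j\in J}\rho_j(K)$.*

The upper bound holds because a store may be replaced by several of proportional shapes, operated in proportion. This substitution needs no foresight. The lower bound shows that, in the worst case, neither cross-charging nor any other scheduling can improve on it. In particular, a technology is redundant in every scenario if and only if its vector $(c_j,\ell_j)$ is at least some convex combination of those of the others.

**Corollary 1.** *Suppose that $J$ has a unique most efficient technology $*$. With fixed generation, the supremum over scenarios of the ratio of the cost of the best single technology to $C_J$ is*
$$\max_{j\in J}\ \max_{1\le p\le3}\ c_{*,p}/c_{j,p}.$$

We next allow $k$ technologies, which may be chosen after the data are seen.

**Proposition 2.** *Let $k\ge1$, $\kappa\ge1$ and $M=\lfloor k^{1/3}\rfloor$, and let generation be fixed.*

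*(a) Every catalogue of spread at most $\kappa$ has a subset $K$ of at most $k$ technologies such that $C_K\le\kappa^{1/M}C_J$ in every scenario.*

*(b) There is such a catalogue, with all efficiencies at least $1/2$, and a single scenario in which every $K$ of at most $k$ technologies has $C_K\ge\kappa^{1/M}C_J/(100k)$.*

Thus the exponent of $\kappa$ is determined for every $k$. It is the same for seven technologies as for one, and first falls at eight. The rapidly diminishing returns seen in [1] therefore depend on its particular costs and data.

### 3.2 Adjustable generation

By Proposition 1, an arbitrarily small improvement on the best available efficiency may save an arbitrarily large factor when generation is fixed. This cannot happen when generation is also dimensioned.

**Proposition 3 (square law).** *Let $J'$ be obtained from $J$ by lowering each efficiency $\eta_j$ to some $\eta_j'\in(0,\eta_j]$, with the unit costs $\alpha_j,\beta_j,\gamma_j$ unchanged. Then, in every scenario with adjustable generation,*
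$$D_{J'}\le D_J\prod_{j\in J}(\eta_j/\eta_j')^2 . \tag{3}$$
*Conversely, for any $0<\eta'<\eta\le1$, there are scenarios and two-technology catalogues in which lowering one efficiency from $\eta$ to $\eta'$ multiplies total cost by a factor arbitrarily close to $(\eta/\eta')^2$.*

The need for the square is easily explained. A fast store may capture brief surpluses and pass them to a slow one, and later be refilled from the slow store in order to meet brief shortfalls. Nearly all the energy then passes through the fast store twice. The upper bound rests on showing that, when energy is weighted by its shadow price, no store in an optimal schedule outputs more than twice what the whole fleet delivers (Lemma 3).

### 3.3 Shortlists of technologies

Suppose that a shortlist of technologies is to be developed for use in systems whose data are not yet known. Fix $\kappa\ge4$, and consider catalogues of spread at most $\kappa$ whose efficiencies are all at least $1/\kappa$.

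Let $k_C(\varepsilon)$ be the least $k$ such that every such catalogue has a subset $K$ of at most $k$ technologies with $C_K\le(1+\varepsilon)C_J$ in every scenario. Define $k_D(\varepsilon)$ in the same way for adjustable generation.

**Proposition 4.** *As $\varepsilon\to0$, with constants depending only on $\kappa$:*

*(a) $k_C(\varepsilon)=\Theta(\varepsilon^{-2})$. If only catalogues with a common efficiency are considered, this becomes $\Theta(\varepsilon^{-1})$.*

*(b) $k_D(\varepsilon)=\Omega(\varepsilon^{-3/2})$ and $k_D(\varepsilon)=O(\varepsilon^{-3/2}\log(1/\varepsilon))$.*

For comparison, the grid argument of [8] gives $O(\varepsilon^{-3})$. The difference between (a) and (b) comes from technologies whose efficiencies are extremely close to the best. With fixed generation these may all have to be distinguished. With adjustable generation, the square law allows them to be treated as having one efficiency.

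## 4 Application to GB storage costs

We take the hydrogen and ACAES data of [1, Table 1], with efficiencies $0.4$ and $0.7$. Capacity costs in that table must be divided by $\sqrt{\eta_j}$ to agree with our convention. In dollars per kWh and per kW, the cost vectors are then approximately
$$c_{\rm H}=(1.265,\ 429,\ 2145),\qquad c_{\rm A}=(10.757,\ 200,\ 286).$$

**Example 1.** *The greatest saving from mixing.* By Corollary 1, with fixed generation the better single technology costs at most $c_{{\rm A},1}/c_{{\rm H},1}\approx8.5$ times as much as the best mixture of the two. This ratio is approached by suitable data. The designs of [1], which are scheduled essentially without foresight, give a ratio of $1.22$ for GB.

**Example 2.** *Screening a third technology.* Consider a candidate of efficiency $0.5$. The weights $8/15$ on hydrogen and $7/15$ on ACAES give equality in the first condition of (2). Hence the candidate saves nothing, for any data, if it costs at least \$5.70 per kWh, \$323 per kW of output and \$639 per kW of input. At those prices it is dominated by neither existing technology on its own. If it undercuts each price by at most 10%, it saves at most 10% of the cost of storage.

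**Example 3.** *Improving efficiency.* Suppose that the efficiency of ACAES rises from $0.70$ to $0.75$ at unchanged unit costs. By Proposition 3, the optimal total cost of generation and storage falls by at most $1-(14/15)^2<13\%$, whatever the data and the other technologies. With fixed generation and only these two technologies, the saving in storage cost may be arbitrarily close to 100%.

## 5 Conclusions

With fixed generation, the greatest possible value of further storage technologies can be read from a table of costs and efficiencies. With adjustable generation, the value of efficiency obeys a sharp square law. Together these results determine how many technologies need to be retained, exactly in order for fixed generation and up to a logarithmic factor for adjustable generation. We have not removed that factor.

The extremal scenarios are artificial, and may need long horizons and short time steps. They show that the bounds cannot be improved without assumptions on the data, but do not predict typical savings. The square law, and hence the upper bound in Proposition 4(b), is proved only for schedules with foresight. We have not considered leakage or network constraints.

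## Appendix: Proofs

### A.1 Substitution and test cycles

*Substitution.* Suppose that $w$ satisfies (2). Replace a store of technology $j$ and shape $x$ by stores of technologies $k$ with shapes $w_kx$ and increments $w_kr_j(t)$. Their total draw is
$$\Bigl(\sum_kw_k\ell_k\Bigr)r_j(t)^+-r_j(t)^-\le n_j(t),$$
and their cost is at most $\rho\,c_j\cdot x$. Generation is unchanged, so this applies in both dimensioning problems.

*Test cycles.* Let $x=(E,P,q)$ be positive, with $E/q=ah$ and $E/P=bh$ for integers $a,b$. An *$(x,G)$-cycle* consists of $a$ steps with $re=GE/a$, followed by $b$ steps with $re=-E/b$. A store of shape $x$ with $\ell\le G$ serves any number of such cycles in full. By (1), it does so from any initial level.

**Lemma 1.** *Suppose that, for infinitely many $N$, stores of technologies $k\in K$ with shapes $x_k^N$ serve $N$ successive $(x,G^N)$-cycles in full, from some initial levels. If $x_k^N\to x_k$ and $G^N\to G$, then some probability vector $w$ satisfies $\sum_kw_k\ell_k\le G$ and $x_k\ge w_kx$ for all $k$.*

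*Proof.* We omit the superscript $N$. Let $NEf_k$ be the total net fall in the level of store $k$ over the $N$ shortfall phases. Since $\sum_kr_k\le n\le re$, we have $\sum_kf_k\ge1$. The capacity and output constraints give $|f_k|\le E_k/E$ and $f_k\le P_k/P$.

The net rise of store $k$ over the surplus phases is at least $NEf_k-E_k$. Hence
$$f_k\le q_k/q+O(1/N),\qquad \sum_tr_k(t)^+\ge NEf_k^+-E_k .$$
Sum $n\le re$ over all times, using $n_k=r_k+(\ell_k-1)r_k^+$, to obtain
$$\sum_k(\ell_k-1)f_k^+\le G-1+O(1/N).$$
Pass to a subsequential limit and put $w_k=f_k^+/\sum_if_i^+$. Since the denominator is at least 1 and each $\ell_k\ge1$, both conclusions follow. ∎

Unit costs are positive, so any sequence of designs of bounded cost has a convergent subsequence to which Lemma 1 applies.

### A.2 Fixed generation

*Proof of Proposition 1.* Substitution for every store gives the upper bound.

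For the lower bound, fix $j$ and a positive shape $x$ with $P/q$ rational, and choose $h$ so that its test cycle is defined. Take $N$ successive $(x,\ell_j)$-cycles and $U=0$. Then $C_J\le c_j\cdot x$. Let $W$ be the set of probability vectors on $K$ with $\sum_kw_k\ell_k\le\ell_j$. By Lemma 1,
$$\liminf_{N\to\infty}C_K\ge\min_{w\in W}\sum_kw_k\,c_k\cdot x, \tag{4}$$
where the right side is infinite if $W$ is empty. Otherwise, by the minimax theorem, its maximum over the simplex $\{x\ge0:c_j\cdot x=1\}$ is
$$\min_{w\in W}\ \max_p\ \sum_kw_kc_{k,p}/c_{j,p}=\rho_j(K).$$
The right side of (4) is continuous in $x$, and the permitted shapes are dense in this simplex. The result follows. ∎

*Proof of Corollary 1.* Proposition 1 with $K=\{*\}$ gives the upper bound.

For the lower bound, take a scenario of $(x,\ell_j)$-cycles in which $C_{\{*\}}/(c_j\cdot x)$ is close to the stated value. Append $N'$ further $(\delta x,\ell_*)$-cycles. This does not decrease $C_{\{*\}}$, while $C_J\le c_j\cdot x+\delta c_*\cdot x$. By Lemma 1, $C_{\{k\}}\to\infty$ as $N'\to\infty$ for every $k\ne*$. Now let $\delta\to0$. ∎

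*Proof of Proposition 2.* (a) Divide the range of each entry of $c_j$ into $M$ intervals, each with endpoint ratio at most $\kappa^{1/M}$. Retain a most efficient technology from each occupied one of the $M^3$ resulting boxes. Then every $\rho_j(K)\le\kappa^{1/M}$.

(b) Put $R=\lfloor\kappa^{1/M}\rfloor$ and $J=\{0,\dots,M\}^3$. With $|j|=j_1+j_2+j_3$, define
$$c_j=(R^{j_1},R^{j_2},R^{j_3}),\qquad \ell_j=1+2^{-|j|},\qquad x^j=(R^{-j_1},R^{-j_2},R^{-j_3}).$$
Take $h=R^{-M}$ and $U=0$. Let the scenario consist of $N$ successive $(x^j,\ell_j)$-cycles for each $j$ in turn. Building each shape $x^j$ with technology $j$ gives $C_J\le3(M+1)^3\le24k$.

Since $(M+1)^3>k$, the set $K$ omits some $j$. Let $w$ be a probability vector on $K$ with $\sum_iw_i\ell_i\le\ell_j$. It places weight at most $1/2$ on indices with $|i|<|j|$, because these have $\ell_i-1\ge2(\ell_j-1)$. Every other $i\in K$ exceeds $j$ in some coordinate, so that $c_i\cdot x^j\ge R$.

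Lemma 1 now gives $\liminf_NC_K\ge R/2$. There are finitely many sets $K$, so for large $N$ they all satisfy
$$C_K/C_J\ge R/(50k)\ge\kappa^{1/M}/(100k).\qquad∎$$

### A.3 The square law

We absorb $h$ into the power ratings.

**Lemma 2.** *Suppose that a fleet has a schedule with $n\le f-e$, where $f(t),e(t)\ge0$. Lower the efficiency of one store $i$ from $\eta$ to $\eta'$, keeping all values of $E,P,Q$ and the initial levels. Then there is a schedule with $n\le f-(\eta'/\eta)^2e$.*

If $e$ is identically zero, the idle schedule suffices. Otherwise consider the linear programme of maximising the real variable $\theta$ subject to
$$\sum_j\bigl(u_j(t)-z_j(t)\bigr)\le f(t)-\theta e(t), \tag{5}$$
$$s_j(t)\le s_j(t-1)+\eta_ju_j(t)-z_j(t), \tag{6}$$
with inputs $u_j(t)\in[0,Q_j]$, outputs $z_j(t)\in[0,P_j]$ and levels $s_j(t)\in[0,E_j]$.

Any schedule gives a solution with $u_j=\ell_jr_j^+$ and $z_j=r_j^-$. Conversely, applying (1) with $r_j=\eta_ju_j-z_j$ to any solution gives a schedule with $n_j\le u_j-z_j$. Let $\phi(\xi)$ be the optimal value when $\eta_i=\xi$. It is finite and nonnegative, and it suffices to show that $\phi(\xi)/\xi^2$ is nonincreasing.

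Fix $\eta_i<1$. Take any optimal solution, and any optimal multipliers $\pi(t)\ge0$ for (5) and $v_j(t)\ge0$ for (6). Put $v_j(T+1)=0$ and, within the programme, write $n_j=u_j-z_j$. We have $\sum_t\pi(t)e(t)=1$. Complementary slackness shows that constraints with positive multipliers are tight, and that:

- $u_j(t)=Q_j$ if $\pi(t)<\eta_jv_j(t)$, and $u_j(t)=0$ if $\pi(t)>\eta_jv_j(t)$;
- $z_j(t)=P_j$ if $\pi(t)>v_j(t)$, and $z_j(t)=0$ if $\pi(t)<v_j(t)$;
- $s_j(t)=E_j$ if $v_j(t+1)>v_j(t)$, and $s_j(t)=0$ if $v_j(t+1)<v_j(t)$.

Define $V_j(t)=v_j(t+1)s_j(t)\ge0$, so that $V_j(T)=0$. The above conditions give
$$\pi(t)n_j(t)\le v_j(t)\bigl(s_j(t)-s_j(t-1)\bigr)\le V_j(t)-V_j(t-1). \tag{7}$$

**Lemma 3.** *For any such solution and multipliers, $\sum_t\pi(t)z_i(t)\le2\theta$.*

*Proof.* We construct a weight $\psi(t)\in[0,2]$ such that
$$\sum_t\psi\pi n_i\le-\sum_t\pi z_i,\qquad \sum_t\psi\pi n_j\le0\quad(j\ne i). \tag{8}$$
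Summing over the stores then gives $\sum_t\pi z_i\le\sum_t\psi\pi(\theta e-f)\le2\theta$, as required.

*The weight.* Let $A=\{t:\pi(t)<v_i(t)\}$, and let $B$ be its complement. Divide time into *windows* by cutting after each $t$ with $v_i(t+1)<v_i(t)$. Then $v_i$ is nondecreasing within each window, and store $i$ is empty at each cut.

In each window, plot the cumulative sums of $\pi1_A$ against those of $\pi$, starting from the origin. Let $m(t)\in[0,1]$ be the slope of the greatest convex minorant of this graph over the segment belonging to $t$. Where $\pi(t)=0$, use the slope at a nearest time of positive price in the window, taking the earlier in a tie, or 0 if there is none. Then $m$ is nondecreasing within each window.

Call a maximal interval of a window on which $m$ is constant a *block*. The minorant lies below the graph, and touches it at its endpoints and wherever its slope changes. Hence
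$$H(t):=\sum_{t'\le t}\pi(t')\bigl(1_A(t')-m(t')\bigr)\ge0, \tag{9}$$
with equality at $t=0$ and at the end of every block. Set $\psi=m+1_B$, so that $1-\psi=1_A-m$.

*Store $i$.* This store outputs only at times in $B$. Since $\eta_i<1$, we also have $\pi u_i=0$ on $B$. Thus $\sum_B\pi n_i=-\sum_t\pi z_i$. By (7) and summation by parts,
$$\sum_tm\pi n_i\le-m(1)V_i(0)-\sum_{1\le t<T}\bigl(m(t+1)-m(t)\bigr)V_i(t)\le0,$$
because $m$ decreases only between windows, where $V_i=0$. This proves the first part of (8).

*Any other store $j$.* Call a time *high* if $\eta_jv_j\ge v_i$, *low* if $v_j<v_i$, and *intermediate* otherwise. Cut each block into maximal intervals of a single type. For such an interval $I=\{a+1,\dots,b\}$, we show that
$$\sum_I\psi\pi n_j\le\Delta:=V_j(b)-V_j(a). \tag{10}$$
The right sides sum to $-V_j(0)\le0$, which gives the second part of (8).

Write $X=\sum_I\pi n_j$, and write $\pi(S)$ for the sum of $\pi$ over a set $S$. By (7), $X\le\Delta$. Thus (10) holds whenever
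$$Y:=\sum_I(1_A-m)\pi n_j\ge0 .$$
Recall that $m$ is constant on $I$. There are three cases.

1. *$I$ is intermediate.* On $A\cap I$ we have $\pi<v_j$, so $n_j\ge0$. On $B\cap I$ we have $\pi>\eta_jv_j$, so $n_j\le0$. Every term of $Y$ is therefore nonnegative.

2. *$I$ is high.* Then $n_j=Q_j$ on $A\cap I$, so $Y=Q_j\pi(A\cap I)-mX$.

   If $H(a)=0$, then (9) at $b$ gives $\pi(A\cap I)\ge m\pi(I)$. Since $X\le Q_j\pi(I)$, we obtain $Y\ge0$.

   If $H(a)>0$, then $a$ lies in the same block as $I$ and is not high. Hence
   $$\eta_jv_j(a)<v_i(a)\le v_i(a+1)\le\eta_jv_j(a+1),$$
   and so $s_j(a)=E_j$. By (7) and summation by parts,
   $$X\le-v_j(b)\bigl(E_j-s_j(b)\bigr)+\sum_{a<t<b}\bigl(v_j(t+1)-v_j(t)\bigr)\bigl(E_j-s_j(t)\bigr)\le0,$$
   since $v_j$ rises only when the store is full. Again $Y\ge0$.

3. *$I$ is low.* Then $n_j=-P_j$ on $B\cap I$, so $Y=(1-m)X+P_j\pi(B\cap I)$.

   If $H(b)=0$, then (9) at $a$ gives $\pi(B\cap I)\ge(1-m)\pi(I)$. Since $X\ge-P_j\pi(I)$, we obtain $Y\ge0$.

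   If $H(b)>0$, then $b+1$ lies in the same block as $I$ and is not low. Hence, for every $t\in I$,
   $$v_j(b+1)\ge v_i(b+1)\ge v_i(t)>v_j(t).$$
   Taking $t=b$ gives $s_j(b)=E_j$, and taking $t=a+1$ then gives $\Delta\ge0$. Therefore
   $$\sum_I\psi\pi n_j=mX-P_j\pi(B\cap I)\le m\Delta\le\Delta .$$

This proves (10) in every case. ∎

*Proof of Lemma 2.* We first check that $\phi$ is continuous. It is nondecreasing, by (6). Let $0<\omega<1$, and take an optimal solution at $\xi$ which comes from a schedule, so that $z_j(t)\le s_j(t-1)$. Multiply all inputs and outputs at time $t$ by $\omega^{t-1}$, and all levels at time $t$ by $\omega^t$. The result is feasible at efficiency $\omega\xi$ with objective $\omega^T\phi(\xi)$. Thus $\omega^T\phi(\xi)\le\phi(\omega\xi)\le\phi(\xi)$, which gives continuity.

Now fix $\xi<1$ and optimal multipliers at $\xi$. For $\tilde\xi>\xi$, let $\tilde u$ be the inputs of an optimal solution at $\tilde\xi$. Evaluating the Lagrangian for $\xi$ at this solution gives
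$$\phi(\tilde\xi)-\phi(\xi)\le(\tilde\xi-\xi)\sum_tv_i(t)\tilde u_i(t).$$
As $\tilde\xi\downarrow\xi$, these solutions are bounded and all their limit points are optimal at $\xi$. For any such limit point, complementary slackness, (7) and Lemma 3 give
$$\xi\sum_tv_iu_i=\sum_tv_iz_i+\sum_tv_i(t)\bigl(s_i(t)-s_i(t-1)\bigr)\le\sum_t\pi z_i\le2\phi(\xi).$$
The upper right derivative of $\phi$ at $\xi$ is therefore at most $2\phi(\xi)/\xi$. Thus the continuous function $\phi(\xi)/\xi^2$ has nonpositive upper right derivative throughout $(0,1)$, and so is nonincreasing on $(0,1]$. ∎

*Proof of Proposition 3.* Let $\Gamma$ be the product in (3). Take a design for $J$ which meets the standard, with generation $G$ and draw $n$. Apply Lemma 2 to each store in turn, starting with $f=n^+$ and $e=n^-$. Then multiply all dimensions and levels by $\Gamma$. This gives stores from $J'$ whose draw satisfies $n'\le\Gamma n^+-n^-$.

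With generation $\Gamma G$, the new residual energy satisfies $re'\ge\max(re,\Gamma re)$, since $g,d\ge0$. Where $n>0$, we have $n'\le\Gamma n\le\Gamma re\le re'$. Where $n\le0$, we have $n'\le n\le0$ and $re'\ge re$. The new schedule is therefore feasible and has no more unserved energy. The new design costs $\Gamma$ times as much, which proves (3).

For the converse, take $h=\mu=1$ and $U=0$. The scenario has $N$ years, each of $2N$ days, each of $N$ steps. On each of the first $N$ days of a year, $g=1$ at the first step. On each of the last $N$ days, $d=1$ at the last step. Otherwise $g=d=0$. There are two technologies:

- a fast one, F, with efficiency $\xi$ and $\alpha=\beta=\gamma=N^{-1/2}$;
- a slow one, S, with efficiency 1, $\alpha=N^{-3/2}$ and $\beta=\gamma=N^{1/2}$.

We show that the optimal total cost tends to $\xi^{-2}$ as $N\to\infty$. Taking $\xi=\eta$ and $\xi=\eta'$ then completes the proof.

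For an upper bound, take
$$G=E_F=P_F=Q_F=\xi^{-2},\qquad E_S=N/\xi,\qquad P_S=Q_S=\frac1{\xi(N-1)}.$$
On each generation day, F absorbs $G$ and passes $1/\xi$ evenly to S over the remaining steps. On each demand day, S passes $1/\xi$ evenly to F, which then serves the demand. This schedule works from empty stores, and hence by (1) from full ones. The design costs $\xi^{-2}+O(N^{-1/2})$.

For a lower bound, note that any design of bounded cost has
$$E_F=O(N^{1/2}),\qquad E_S=O(N^{3/2}),\qquad P_S+Q_S=O(N^{-1/2}).$$
Let $p(t)$ equal $\xi^2$ at generation steps, 1 at demand steps and $\xi$ otherwise. Let $v(t)$ equal $\xi$ in the first half of each year and 1 in the second. Since $\xi v\le p\le v$, we have $pn_F\ge vr_F$. Summing over the $2N$ half-years gives $\sum_tpn_F\ge-2NE_F$.

Since $p=\xi$ at all but at most $2N^2$ steps, we also have $\sum_tpn_S\ge-E_S-2N^2(P_S+Q_S)$. Therefore
$$N^2(G\xi^2-1)=\sum_tp\,re\ge\sum_tp\,n\ge-O(N^{3/2}),$$
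and so $G\ge\xi^{-2}-O(N^{-1/2})$. ∎

### A.4 Shortlists

Part (i) of the following lemma is the classical result of [9, 10]. We include its proof because part (ii) uses the same construction.

**Lemma 4.** *Let $y_1,\dots,y_N$ lie in the unit ball of $\mathbb R^\nu$, and let $0<\delta\le1$. With constants depending only on $\nu$:*

*(i) there is an index set $K$ of size $O(\delta^{-(\nu-1)/2})$ such that every $y_j$ is within $2\delta$ of $\operatorname{conv}\{y_k:k\in K\}$;*

*(ii) there is an index set $K$ of size $O(\delta^{-(\nu+1)/2})$ such that every $y_j$ is within $2\delta$ of $\operatorname{conv}\{y_k:k\in K,\ k\le j\}$.*

*Proof.* Let $Z$ be a $\sqrt\delta$-net of the sphere of radius 3, of size $O(\delta^{-(\nu-1)/2})$.

For (i), retain for each $z\in Z$ at most $\nu+1$ points whose convex hull contains the point of $\operatorname{conv}\{y_1,\dots,y_N\}$ nearest to $z$. For (ii), do the same for $\operatorname{conv}\{y_1,\dots,y_j\}$ at $j=1$, and again whenever its distance from $z$ has fallen by more than $\delta$ since points were last retained for $z$. There are at most $1+2/\delta$ such occasions for each $z$.

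In either case, fix $j$ and let $\mathcal H$ be the hull in the statement. Then $\operatorname{dist}(z,\mathcal H)\le|z-y_j|+\delta$ for all $z\in Z$.

Suppose that $y_j$ is at distance $\Delta>0$ from its nearest point $y'$ in $\mathcal H$. The ray from $y'$ through $y_j$ meets the sphere at distance at least 2 from $y_j$. Choose $z\in Z$ within $\sqrt\delta$ of the meeting point, and let $L\ge1$ be the component of $z-y_j$ along the ray. Then
$$L+\Delta\le\operatorname{dist}(z,\mathcal H)\le\sqrt{L^2+\delta}+\delta\le L+\tfrac32\delta,$$
so that $\Delta\le2\delta$. ∎

*Proof of Proposition 4.* *Upper bounds.* Condition (2) is unaffected by rescaling each entry of the cost vectors, so in checking it we may suppose that $c_j\in[1,\kappa]^3$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. We use Lemma 4 after scaling into the unit ball, with its tolerance chosen so that each coordinate is approximated to within $\delta$.

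For (a), order the technologies by increasing $\ell_j$ and apply Lemma 4(ii) to the vectors $c_j$. This retains $O(\delta^{-2})$ technologies and gives $\rho_j(K)\le1+\delta$ for every $j$. With a common efficiency, Lemma 4(i) suffices and retains $O(\delta^{-1})$.

For (b), retain a most efficient technology $*$, and put $e_j=\ell_j-\ell_*\in[0,\kappa]$. Divide the technologies with $e_j>\delta^2$ into $O(\log(1/\delta))$ bands of the form $\sigma/2<e_j\le\sigma$. In each band, apply Lemma 4(i) to the points $(c_j,e_j/\sigma)\in\mathbb R^4$, retaining $O(\delta^{-3/2})$ technologies. For each $j$ in the band, some mixture of these has cost vector at most $(1+\delta)c_j$ and satisfies
$$\sum_kw_ke_k\le(1+2\delta)e_j .$$
Give this mixture weight $1-2\delta$, and give $*$ weight $2\delta$. The result satisfies (2) with $\rho=1+O(\delta)$.

For the technologies with $e_j\le\delta^2$, apply Lemma 4(i) to their cost vectors alone, retaining a set $K_0$ of size $O(1/\delta)$. Let $K$ consist of all the retained technologies. Let $\tilde K$ be $K$ with the efficiencies in $K_0$ raised to $\eta_*$ at unchanged unit costs. This does not increase their cost vectors.

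Every $j\in J$ now satisfies (2) over $\tilde K$ with $\rho=1+O(\delta)$. By Proposition 3 and substitution,
$$D_K\le(1+\delta^2)^{2|K_0|}D_{\tilde K}\le\bigl(1+O(\delta)\bigr)D_J .$$
Since $|K|=O(\delta^{-3/2}\log(1/\delta))$, the upper bound follows.

*Lower bounds.* Now let $0<\delta\le1/4$ and $\Lambda=\delta\mathbb Z\cap[0,1/2]$, so that $|\Lambda|\ge1/(2\delta)$.

For (a), put $M=\lfloor\delta^{-2}\rfloor$. Index the technologies by $u\in\Lambda^2$ and $m\in\{0,\dots,M\}$, and set
$$c_{u,m}=\Bigl(1+u_1,\ 1+u_2,\ 1+\sum_{p=1}^2(1-u_p)^2+(M-m)\delta^2\Bigr),\qquad \ell_{u,m}=1+\delta^{3(M-m)}.$$
The spread is at most 4, and all efficiencies are at least $1/2$. For the shape $x(u)=(2-2u_1,\,2-2u_2,\,1)$, we have $c_{u,m}\cdot x(u)\le8$ and
$$(c_{u',m'}-c_{u,m})\cdot x(u)=|u'-u|^2+(m-m')\delta^2 . \tag{11}$$

Suppose that $K$ omits $(u,m)$. Any $w$ satisfying the first condition of (2) for this technology places weight at most $\delta^3$ on indices with $m'>m$. For these, (11) is at least $-1$. For all other indices in $K$, it is at least $\delta^2$. Its mean under $w$ is therefore at least $(1-\delta^3)\delta^2-\delta^3\ge\delta^2/2$, and so $\rho_{u,m}(K)\ge1+\delta^2/16$.

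Take $\delta^2=17\varepsilon$. By Proposition 1, all $\Omega(\delta^{-4})=\Omega(\varepsilon^{-2})$ technologies must be retained. Using only one value of $m$ gives $\Omega(\varepsilon^{-1})$ for a common efficiency.

For (b), index the technologies by $u\in\Lambda^3$, and set
$$c_u=\Bigl(1+u_1,\ 1+u_2,\ 1+\sum_{p=1}^3(1-u_p)^2\Bigr),\qquad \ell_u=1+u_3 .$$
Take $\delta$ rational, with $10\varepsilon<\delta^2<11\varepsilon$. Suppose that $K$ omits $u$. Consider $N$ successive $(x(u),G)$-cycles, with $U=0$ and with $G$ adjustable at unit cost $\mu=2-2u_3$. Then
$$D_J\le F:=c_u\cdot x(u)+\mu\ell_u\le10 .$$
By Lemma 1,
$$\liminf_{N\to\infty}D_K\ge\min_{u'\in K}\bigl(c_{u'}\cdot x(u)+\mu\ell_{u'}\bigr)=F+\min_{u'\in K}|u'-u|^2\ge F+\delta^2>(1+\varepsilon)F .$$
All $\Omega(\delta^{-3})=\Omega(\varepsilon^{-3/2})$ technologies must therefore be retained. ∎
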